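# The Smallest Condition Number of the Newton Method in a Non-Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Newton methods converge linearly, in any norm, on functions that have a Lipschitz Hessian and are uniformly convex of degree three. The rate is governed by the ratio of the two constants. We ask how small this ratio can be for a given norm. For the $\ell_p$-norm on $\mathbb R^n$ and for the Schatten $p$-norm, the answer is of the order $n^{\gamma(p)}$, with an explicit exponent that vanishes only at $p=2$ and $p=3$. For an arbitrary norm, we prove a sharp lower bound in terms of its cotype and its distance from a Euclidean norm. We also show that a norm with a small ratio is either nearly Euclidean or contains a large copy of $\ell_3$. For symmetric and unitarily invariant norms, and for methods of any order, we compute the smallest ratio up to a polylogarithmic factor and characterize when it is bounded. Finally, we show that in $\ell_p$ with $p<3$, $p\neq 2$, the gradient regularization of the Newton method has polynomially slow starting points on every convex objective with a unique minimizer.

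## 1. Introduction

The global theory of the Newton method for a convex problem $\min_x f(x)$ usually assumes that the Hessian is Lipschitz continuous with a constant $L_2$. Under this assumption, cubic regularization [20] converges at the rate $O(k^{-2})$. So does a quadratic regularization tied to the norm of the gradient [7, 16]. Doikov and Nesterov [7] developed the latter for an arbitrary norm:
$$
\begin{aligned}
x_{k+1}&=\arg\min_y\Big[\langle\nabla f(x_k),y-x_k\rangle+\tfrac12\nabla^2f(x_k)[y-x_k]^2+A_k\beta_d(x_k,y)\Big],\\
A_k&=\tfrac1\sigma\sqrt{\tfrac H3\|\nabla f(x_k)\|_*},\qquad H\ge L_2 .
\end{aligned}\tag{1.1}
$$
Here $\beta_d$ is the Bregman distance of a $\sigma$-strongly convex function $d$ with 1-Lipschitz gradient. Faster non-Euclidean methods were found later [2, 5].

If the objective is also uniformly convex of degree three with a constant $\sigma_3$, then method (1.1) converges linearly. Its rate depends on the *condition number* $L_2/\sigma_3$. It is remarked in [7] that uniform convexity may come from a separate composite term, and then it does not have to be reconciled with smoothness. This raises a question.

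*In which norms can one function have both properties with comparable constants? What is the smallest condition number in a given norm?*

In degree two the answer is well known. The Hessian of $d$ at a single point defines a Euclidean norm within the factor $\sigma^{-1/2}$ of the given one. In degree three this argument fails. The functions $\|x\|_2^3$ and $\|x\|_3^3$ are both well conditioned, each in its own norm. One might therefore expect all $\ell_p$-norms with $2\le p\le3$ to be equally good.

We show that they are not. Up to absolute constants, the smallest condition number in the $\ell_p$-norm on $\mathbb R^n$ is $n^{\gamma(p)}$, where
$$
\gamma(p)=\begin{cases}
\dfrac3p-\dfrac32, & 1\le p\le2,\\[2mm]
\dfrac{3(p-2)(3-p)}{p^2}, & 2\le p\le3,\\[2mm]
1-\dfrac3p, & 3\le p\le\infty .
\end{cases}\tag{1.2}
$$
In the middle range, this order is attained by $\|x\|_3^3+n^{3/p-3/2}\|x\|_2^3$. For $p=12/5$ this function gives $n^{1/8}$, while each of its terms alone gives $n^{1/4}$. Formula (1.2) is a special case of a theorem for all symmetric norms and all degrees. In degree three we also obtain results that need no symmetry.

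In optimization, condition numbers of higher degree have been studied for Euclidean norms [6, 19, 22]. The closest results for other norms belong to Banach space theory.

One line of work, started in [1, 13], shows that infinite-dimensional $\ell_p$ carries no bump function of smoothness higher than $p$ unless $p$ is even. Deville [3] related high smoothness to cotype and to copies of $\ell_{2k}$; see also [4, Chapter V] and the recent paper [18]. These theorems are qualitative. They already indicate that the condition number is unbounded for $2<p<3$, and we claim no novelty for that fact alone.

Another line describes the subspaces of $L_q$. It includes the Kadec–Pełczyński dichotomy [10], the description of symmetric subspaces by Rosenthal's norms [9, 23], and the distortion of $\ell_p^n$ in $L_q$ [8, 17]. For $q=3$, the cube of this distortion has the middle exponent in (1.2). These results are the models for our Theorems 2, 4 and 5. They do not give our lower bounds, since a well-conditioned function need not come from an embedding into $L_3$. For example, the Schatten 3-norms carry such functions but do not embed uniformly [15].

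To our knowledge, the sharp dependence on the dimension for $p<3$ and the quantitative structure theorems below are new. The range $p>3$ is the standard cotype obstruction. Our main tool is Lindeberg's replacement argument, in the form given by Zolotarev [26].

**Contents.** Section 2 collects the inequalities satisfied by a well-conditioned function. Section 3 treats arbitrary norms in degree three. In Section 4, we construct well-conditioned functions of any degree. In Section 5, we prove that they are nearly optimal for symmetric norms. Section 6 returns to the Newton method.

**Notation.** Let $\mathbb X$ be a finite-dimensional real space with a norm $\|\cdot\|$, and let $q\ge3$ be an integer. The Newton method corresponds to $q=3$, and a tensor method of order $q-1$ to general $q$.

For $f\in C^{q-1}(\mathbb X)$, denote by $L_{q-1}(f)$ and $\sigma_q(f)$ the best constants such that, for all $x,y,h\in\mathbb X$,
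$$
\big|D^{q-1}f(x)[h]^{q-1}-D^{q-1}f(y)[h]^{q-1}\big|\le L_{q-1}(f)\,\|x-y\|\,\|h\|^{q-1},
$$
$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\sigma_q(f)}q\|y-x\|^q .\tag{1.3}
$$
The first inequality implies
$$
\Big|f(x+h)-\sum_{j=0}^{q-1}\tfrac1{j!}D^jf(x)[h]^j\Big|\le\tfrac{L_{q-1}(f)}{q!}\|h\|^q .\tag{1.4}
$$
We study the quantity
$$
\kappa_q=\kappa_q(\mathbb X)=\inf\big\{L_{q-1}(f)/\sigma_q(f):\ \sigma_q(f)>0\big\}.
$$
It does not change when the norm is multiplied by a constant. It does not increase when we pass to a subspace.

Let $\delta=\delta(\mathbb X)$ be the smallest number for which some Euclidean norm $|\cdot|$ satisfies
$$
\|x\|\le|x|\le\delta\|x\|,\qquad x\in\mathbb X.\tag{1.5}
$$
We write $\varepsilon_i$ for independent random signs. For $p\ge2$, the *cotype constant* $K_p$ is the smallest number such that, for all finite families $x_i\in\mathbb X$,
$$
\Big(\sum_i\|x_i\|^p\Big)^{1/p}\le K_p\Big(\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^3\Big)^{1/3}.\tag{1.6}
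$$

We use the following standard facts [25].

- For $\ell_p^n$ we have $\delta=n^{|1/2-1/p|}$. Moreover, $K_2\le\sqrt2$ if $p\le2$, and $K_p=1$ if $2\le p\le3$.
- The constant $K_2$ is bounded by an absolute constant for the nuclear norm and for subspaces of $L_1$.
- By Kahane's inequality, replacing the third moment in (1.6) by the first changes the right-hand side by at most an absolute factor.

The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. Matching of moments

We first remove the terms of lower order from the objective.

**Lemma 1.** *Let $L=L_{q-1}(f)<\infty$ and $\sigma_q=\sigma_q(f)>0$. Then there is a function $g$ with $L_{q-1}(g)\le L$ and $\sigma_q(g)\ge\sigma_q$ such that*
$$
\tfrac{\sigma_q}{q}\|x\|^q\le g(x)\le\tfrac L{q!}\|x\|^q,\qquad x\in\mathbb X.\tag{2.1}
$$

**Proof.** The functions $f_t(x)=t^{-q}f(tx)$ have the same two constants as $f$. Their derivatives of orders $0,\dots,q-1$ at the origin tend to zero as $t\to\infty$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with these derivatives, to a function $g$. The bounds on both constants pass to the limit. Inequalities (1.3) and (1.4) at the origin give (2.1). $\square$

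**Remark 1.** On a bounded domain a positive definite quadratic function has condition number zero, which is why we work on the whole space. There is, however, a local version. Suppose that $f$ has constants $L_2$ and $\sigma_3$ only in a neighborhood of a point $\bar x$ with singular Hessian. Apply the same argument, with $t\to0$, to
$$
t^{-3}\big[f(\bar x+th)-f(\bar x)-t\langle\nabla f(\bar x),h\rangle\big],\qquad h\in\ker\nabla^2f(\bar x).
$$
This gives $L_2/\sigma_3\ge\kappa_3(\ker\nabla^2f(\bar x))$.

The next statement is the usual passage from uniform convexity to cotype.

**Corollary 1.** *For any $x_1,\dots,x_N\in\mathbb X$,*
$$
\sum_i\|x_i\|^q\le\kappa_q\,\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^q .\tag{2.2}
$$
*In particular, $\kappa_q\ge1$.*

**Proof.** Take $g$ from Lemma 1. By (1.3), we have $\mathbb E\,g(z+\varepsilon_ix_i)\ge g(z)+\frac{\sigma_q}q\|x_i\|^q$ for each $z$. Add the vectors one by one, starting from $z=0$. Then use the upper bound in (2.1) and take the infimum over $f$. $\square$

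Smoothness enters through the following distance [26] between random vectors with finite moments of order $q$:
$$
\zeta(\xi,\eta)=\sup\big\{|\mathbb Ef(\xi)-\mathbb Ef(\eta)|:\ L_{q-1}(f)\le1\big\}.
$$
It satisfies the triangle inequality. We recall its other properties with proofs.

**Lemma 2.**

1. *For $t\neq0$, we have $\zeta(t\xi,t\eta)=|t|^q\zeta(\xi,\eta)$.*
2. *If the vectors $\xi_i,\eta_i$ are all independent, then $\zeta(\sum_i\xi_i,\sum_i\eta_i)\le\sum_i\zeta(\xi_i,\eta_i)$.*
3. *If $\xi$ and $\eta$ have the same mixed moments of all orders less than $q$, then $\zeta(\xi,\eta)\le\frac1{q!}(\mathbb E\|\xi\|^q+\mathbb E\|\eta\|^q)$.*

**Proof.** The class of test functions is invariant under the map $f\mapsto|t|^{-q}f(t\,\cdot)$, which gives the first claim. It is also invariant under translations. Hence the second claim follows by replacing one summand at a time, conditionally on the others. For the third, apply (1.4) at $x=0$. The expectations of the Taylor polynomial cancel. $\square$

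In a general norm, a Gaussian vector can be much longer than another random vector with the same covariance. Nevertheless, its length does not appear in the following bound.

**Lemma 3.** *Let $q=3$. Let $\xi$ be centered, and let $G$ be a centered Gaussian vector with the same covariance. Then*
$$
\zeta(\xi,G)\le\tfrac52\,\mathbb E\|\xi\|^3 .\tag{2.3}
$$

**Proof.** Let $\xi'$ be an independent copy of $\xi$, and put $\bar\xi=(\xi+\xi')/\sqrt2$. This vector has the same mean and covariance as $\xi$, and $\mathbb E\|\bar\xi\|^3\le2^{3/2}\mathbb E\|\xi\|^3$. The same operation preserves the law of $G$. By Lemma 2,
$$
\zeta(\xi,G)\le\zeta(\xi,\bar\xi)+\zeta(\bar\xi,G)\le\tfrac{1+2^{3/2}}6\,\mathbb E\|\xi\|^3+2^{-1/2}\zeta(\xi,G).
$$
The left-hand side is finite by the third claim of Lemma 2. It remains to note that $\frac{1+2^{3/2}}{6(1-2^{-1/2})}<\frac52$. $\square$

## 3. Arbitrary norms

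In this section $q=3$. If a norm is far from Euclidean, then long and short vectors can have the same covariance. The following lemma is a version of the separation argument behind Kwapień's theorem [14].

**Lemma 4.** *There are symmetric random vectors $\xi$ and $\eta$, taking finitely many values, with the same covariance and with $\|\xi\|=1$, $\|\eta\|=1/\delta$.*

**Proof.** Consider the compact convex set $\mathcal K=\operatorname{conv}\{x\otimes x:\|x\|=1\}$. Suppose that $\mathcal K$ and $\delta^{-2}\mathcal K$ are disjoint. Then some quadratic form $B$ satisfies $\min B>\delta^{-2}\max B$, where the extrema are taken over the unit sphere.

Since $\delta\ge1$, this is impossible when $\max B\le0$. Hence $B$ is positive definite and $\max B/\min B<\delta^2$, which contradicts the definition of $\delta$.

Thus the two sets have a common point. Its two representations as convex combinations define $\xi$ and $\eta$, after multiplication by random signs. $\square$

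From now on, $\xi_1,\xi_2,\dots$ are independent copies of this vector $\xi$.

**Lemma 5.** *For any $f$ with Lipschitz Hessian and any $a\in\mathbb R^N$,*
$$
\mathbb Ef\Big(\sum_ia_i\xi_i\Big)\le\mathbb Ef(\|a\|_2\,\eta)+\tfrac52L_2(f)\big(\|a\|_3^3+\delta^{-3}\|a\|_2^3\big).\tag{3.1}
$$
*Moreover,*
$$
\mathbb E\Big\|\sum_ia_i\xi_i\Big\|^3\le8\kappa_3\big(\|a\|_3^3+\delta^{-3}\|a\|_2^3\big).\tag{3.2}
$$

**Proof.** Let $G,G_1,G_2,\dots$ be independent centered Gaussian vectors with the common covariance of $\xi$ and $\eta$. The sum $\sum_ia_iG_i$ has the law of $\|a\|_2G$. By Lemmas 2 and 3,
$$
\zeta\Big(\sum_ia_i\xi_i,\ \|a\|_2G\Big)\le\tfrac52\|a\|_3^3,\qquad
\zeta\big(\|a\|_2G,\ \|a\|_2\eta\big)\le\tfrac52\delta^{-3}\|a\|_2^3 .
$$
This proves (3.1). Apply it to the function $g$ of Lemma 1 and use (2.1) on both sides. Since $3(\frac52+\frac16)=8$, we get (3.2). $\square$

We are ready for the first main result.

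**Theorem 1.** *For any norm and any $2\le p<3$,*
$$
\frac{\delta^{\,6(3-p)/p}}{20\,K_p^3}\le\kappa_3\le4\,\delta^3 .\tag{3.3}
$$

**Proof.** Put $N=\lceil\delta^6\rceil\le2\delta^6$. The vectors $\xi_i$ are symmetric and have norm one. Hence (1.6) and (3.2) give
$$
K_p^{-3}N^{3/p}\le\mathbb E\Big\|\sum_{i=1}^N\xi_i\Big\|^3\le8(1+\sqrt2)\,\kappa_3N\le20\,\kappa_3N .
$$
Since $N\ge\delta^6$, this proves the lower bound.

For the upper bound, take $\frac13|x|^3$ with the Euclidean norm from (1.5). With respect to $|\cdot|$, it has $L_2\le2$ and $\sigma_3\ge\frac12$ [19]. With respect to $\|\cdot\|$, it therefore has $L_2\le2\delta^3$ and $\sigma_3\ge\frac12$. $\square$

**Remark 2.** If $K_2$ is bounded, then $\kappa_3$ is of the order $\delta^3$. So for the nuclear norm, and for every norm of the form $\|Ax\|_1$, no function is essentially better than the cube of a Euclidean norm. For $\ell_p^n$ with $2\le p<3$, the lower bound in (3.3) equals $n^{\gamma(p)}/20$. Theorem 5 will show that this order is attained. Thus the exponent of $\delta$ is sharp for every $p$.

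Inequalities (2.2) and (3.2) say that about $\delta^6$ of the vectors $\xi_i$ behave, on average, like the basis of $\ell_3$. We now turn this into a subspace.

We use Talagrand's concentration inequality [24] in the form proved in [12]. Let $y_i$ be independent centered random vectors with $\|y_i\|\le b$. Suppose that $\sum_i\mathbb E\langle s,y_i\rangle^2\le v$ whenever $\|s\|_*\le1$. Then $Z=\|\sum_iy_i\|$ satisfies
$$
\mathbb P\big(|Z-\mathbb EZ|\ge t\big)\le2\exp\Big(-\frac{c\,t^2}{v+b\,\mathbb EZ+bt}\Big),\qquad t>0.\tag{3.4}
$$

**Theorem 2.** *For any norm and any positive integer $m\le c\,(\delta^2/\kappa_3)^{3/7}$, there are vectors $z_1,\dots,z_m\in\mathbb X$ such that*
$$
c\,\kappa_3^{-1/3}\|a\|_3\le\Big\|\sum_{j=1}^ma_jz_j\Big\|\le C\,\kappa_3^{1/3}\|a\|_3,\qquad a\in\mathbb R^m .
$$

**Proof.** Write $\kappa=\kappa_3$. Let $A\ge2$ be an absolute constant, chosen below. By the assumption on $m$, we may suppose that $\delta^2\ge A^2\kappa m^{7/3}$. Put $k=\lceil A^3\kappa m^3\rceil$. Then $km\le2A^3\kappa m^4\le\delta^6$.

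Take independent copies $\xi_{ij}$ of $\xi$ and define
$$
z_j=k^{-1/3}\sum_{i=1}^k\xi_{ij},\qquad Z(a)=\Big\|\sum_{j=1}^ma_jz_j\Big\|,\qquad\mu(a)=\mathbb EZ(a).
$$
The $km$ coefficients $k^{-1/3}a_j$ have $\ell_3$-norm $\|a\|_3$. Their $\ell_2$-norm is at most $(km)^{1/6}\|a\|_3\le\delta\|a\|_3$. Using (2.2) with Kahane's inequality on the left and (3.2) on the right, we obtain
$$
c\,\kappa^{-1/3}\|a\|_3\le\mu(a)\le(16\kappa)^{1/3}\|a\|_3 .\tag{3.5}
$$
In particular, $\mu$ is a norm on $\mathbb R^m$.

Fix $a$ with $\mu(a)=1$, so that $\|a\|_3\le C\kappa^{1/3}$. For $\|s\|_*\le1$ we have $\mathbb E\langle s,\xi\rangle^2=\mathbb E\langle s,\eta\rangle^2\le\delta^{-2}$. Hence (3.4) applies to $Z(a)$ with
$$
b\le C\Big(\frac\kappa k\Big)^{1/3}\le\frac C{Am},\qquad
v\le\frac{C\kappa^{2/3}(km)^{1/3}}{\delta^2}\le\frac{CA\kappa m^{4/3}}{\delta^2}\le\frac C{Am}.
$$
The constants here do not depend on $A$. Thus $\mathbb P(|Z(a)-1|\ge\frac12)\le2e^{-cAm}$.

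The unit sphere of $\mu$ has a $\frac15$-net of at most $11^m$ points. If $A$ is large enough, some realization satisfies $\frac12\le Z\le\frac32$ on the whole net. For this realization, the maximum $M$ of $Z$ on the sphere satisfies $M\le\frac32+\frac M5$, so $M\le\frac{15}8$. The minimum is at least $\frac12-\frac M5\ge\frac18$. Together with (3.5), this proves the theorem. $\square$

So if $\kappa_3$ stays bounded while $\delta$ grows, the space contains a copy of $\ell_3^m$ with $m$ polynomial in $\delta$. We do not claim that the exponent $3/7$ is optimal.

## 4. Well-conditioned functions

We return to an arbitrary degree $q\ge3$. Define
$$
\mathcal S=\{s:\ s\text{ is even},\ 2\le s<q\},\qquad\mathcal G=\mathcal S\cup\{q\}.
$$
For the Newton method, $\mathcal G=\{2,3\}$.

For a real matrix $X$, we denote by $\|X\|_s$ the $\ell_s$-norm of its singular values. We need two known results. The first is the inequality of Clarkson, extended to matrices by McCarthy [15]:
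$$
\tfrac12\big(\|x+h\|_s^s+\|x-h\|_s^s\big)\ge\|x\|_s^s+\|h\|_s^s,\qquad s\ge2.\tag{4.1}
$$
The second is due to Potapov, Skripka and Sukochev [21], and is used only for matrices. For symmetric $X,Y$ of any size and smooth compactly supported $\varphi$,
$$
\Big|\frac{d^q}{dt^q}\operatorname{tr}\varphi(X+tY)\Big|\le C\,\|\varphi^{(q)}\|_\infty\|Y\|_q^q .\tag{4.2}
$$

**Lemma 6.** *Let $s\in\mathcal G$ and $g(x)=\|x\|_s^q$, on vectors or on matrices. With respect to $\|\cdot\|_s$, we have $\sigma_q(g)\ge q\,2^{1-q}$ and $L_{q-1}(g)\le C$.*

**Proof.** We start with smoothness. If $s$ is even, then $P(x)=\|x\|_s^s$ is a homogeneous polynomial. By polarization, all its derivatives are bounded by $C$ on the unit sphere, as multilinear forms. By the chain rule, so is the $q$th derivative of $g=P^{q/s}$. This derivative is homogeneous of degree zero, and the lower derivatives vanish continuously at the origin. Hence $L_{q-1}(g)\le C$.

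Let $s=q$ be odd. For vectors, Hölder's inequality gives
$$
\big|(D^{q-1}g(x)-D^{q-1}g(y))[h]^{q-1}\big|\le q!\sum_i|x_i-y_i|\,|h_i|^{q-1}\le q!\,\|x-y\|_q\|h\|_q^{q-1}.
$$

For symmetric matrices, take a smooth compactly supported function $\chi$ equal to one near zero. Let $\varphi_j$ be a mollification of $|t|^q\chi(t/j)$ at the scale $1/j$. Then $\|\varphi_j^{(q)}\|_\infty\le C$, and $\operatorname{tr}\varphi_j\to g$ locally uniformly. By (4.2) and polarization, $L_{q-1}(\operatorname{tr}\varphi_j)\le C$, and this bound passes to the limit. A general matrix $X$ is handled through the symmetric matrix $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$.

For uniform convexity, raise (4.1) to the power $q/s\ge1$. This gives
$$
\tfrac12\big(g(x+h)+g(x-h)\big)\ge g(x)+\|h\|_s^q .
$$
Therefore,
$$
g(y)\ge2g\big(\tfrac{x+y}2\big)-g(x)+2^{1-q}\|y-x\|_s^q\ge g(x)+\langle\nabla g(x),y-x\rangle+2^{1-q}\|y-x\|_s^q.\qquad\square
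$$

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the moduli of the coordinates. Applied to singular values, it defines a *unitarily invariant* norm on $n\times n'$ matrices, $n'\ge n$. For a symmetric norm, put
$$
w_s=\min_{u\ne0}\frac{\|u\|}{\|u\|_s},\qquad
\|x\|_w=\max_{s\in\mathcal G}w_s\|x\|_s,\qquad
\Delta=\max_{x\ne0}\frac{\|x\|}{\|x\|_w}.\tag{4.3}
$$
The weights $w_s$ are the largest ones for which $\|\cdot\|_w\le\|\cdot\|$. So $\Delta$ is the best factor within which the norm can be approximated by a weighted maximum of the $\ell_s$-norms, $s\in\mathcal G$.

**Theorem 3.** *For a symmetric norm, and for the corresponding unitarily invariant norm, the function*
$$
f_w(x)=\sum_{s\in\mathcal G}w_s^q\|x\|_s^q\tag{4.4}
$$
*has condition number at most $C\Delta^q$.*

**Proof.** Add up the bounds of Lemma 6. Since $w_s\|h\|_s\le\|h\|$, we get $L_{q-1}(f_w)\le C$. Since $\sum_sw_s^q\|h\|_s^q\ge\Delta^{-q}\|h\|^q$, we get $\sigma_q(f_w)\ge c\,\Delta^{-q}$. $\square$

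## 5. Symmetric norms

In this section we show that no function is much better than (4.4). Fix a symmetric norm on $\mathbb R^n$. We first check that resampling the coordinates of a vector roughly preserves its norm.

**Lemma 7.** *Let $u\in\mathbb R^n$ and $0\le\tau\le1$. Suppose that each of the $n$ coordinates independently receives the label $i$ with probability $\tau/n$, for $i=1,\dots,n$, and no label otherwise. Let $Z$ have an entry of modulus $|u_i|$ at each coordinate with the label $i$, and zeros elsewhere. Then*
$$
(1-e^{-\tau})^q\|u\|^q\le\mathbb E\|Z\|^q\le C\|u\|^q .
$$

**Proof.** Let $I$ be the set of labels that occur, and let $u_I$ be the restriction of $u$ to $I$. Then $\|Z\|\ge\|u_I\|$ and $\mathbb Eu_I=(1-(1-\tau/n)^n)u$. Jensen's inequality gives the lower bound.

For the upper bound, assume that $|u_1|\ge\dots\ge|u_n|$. Let $T_k$ be the number of coordinates with a label at most $k$. Let $M$ be the least positive integer such that $T_k\le Mk$ for all $k$.

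Order the labelled coordinates by their labels, and deal them cyclically into $M$ groups. The $l$th member of each group has a label at least $l$. So each group has norm at most $\|u\|$, and $\|Z\|\le M\|u\|$.

The variable $T_k$ is binomial with mean at most $k$. Hence $\mathbb Ee^{T_k}\le e^{2k}$. For integer $t\ge3$, this gives
$$
\mathbb P(M>t)\le\sum_{k\ge1}e^{-(t-2)k}\le2e^{2-t}.
$$
Thus $\mathbb EM^q\le C$. $\square$

The next lemma lets us replace a vector by several other vectors, each of which reproduces only one of its even moments.

**Lemma 8.** *Let $x\in\mathbb R^n$. For each $s\in\mathcal S$, let $u_s\in\mathbb R^n$ satisfy $\|u_s\|_s=\|x\|_s$. Then*
$$
\|x\|^q\le C\kappa_q\Big[\sum_{s\in\mathcal S}\|u_s\|^q+\|e_1\|^q\Big(\|x\|_q^q+\sum_{s\in\mathcal S}\|u_s\|_q^q\Big)\Big].\tag{5.1}
$$

**Proof.** Let $r=|\mathcal S|$. The Vandermonde matrix $(j^t)$, $1\le j\le r$, $t\in\mathcal S$, is invertible. So there are numbers $\alpha_{sj}$ such that $\sum_j\alpha_{sj}j^t$ equals one for $t=s$ and zero for the other $t\in\mathcal S$. Put $\beta_{sj}=\alpha_{sj}/(2R^s)$, where $R=R(q)$ is so large that $\sum_{s,j}|\beta_{sj}|\le\frac12$.

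Denote by $\pi(u)$ the law of a uniformly chosen coordinate of $u$, multiplied by a random sign. Define two laws on the real line:
$$
\nu=\tfrac12\pi(x)+\sum_{s,j}\beta_{sj}^-\,\pi(Rju_s)+\text{an atom at }0,\qquad
\nu'=\sum_{s,j}\beta_{sj}^+\,\pi(Rju_s)+\text{an atom at }0 .
$$
Here $\beta^\pm=\max\{\pm\beta,0\}$, and the atoms complete the total masses to one.

The odd moments of both laws vanish. For $t\in\mathcal S$, the difference of their $t$th moments is
$$
\frac1n\Big[\tfrac12\|x\|_t^t-\sum_{s,j}\beta_{sj}(Rj)^t\|u_s\|_t^t\Big]=\frac1{2n}\big[\|x\|_t^t-\|u_t\|_t^t\big]=0 .
$$

Let $Z$ and $Z'$ have independent coordinates with the laws $\nu$ and $\nu'$. Apply Lemma 2 to the summands $Z_ie_i$ and $Z_i'e_i$, using the function $g$ of Lemma 1. By (2.1),
$$
\mathbb E\|Z\|^q\le\kappa_q\Big[\mathbb E\|Z'\|^q+n\|e_1\|^q\big(\mathbb E|Z_1|^q+\mathbb E|Z_1'|^q\big)\Big].
$$

It remains to estimate the three terms. Keep only those coordinates of $Z$ that were drawn from $\pi(x)$. Lemma 7 with $\tau=\frac12$ gives $\mathbb E\|Z\|^q\ge c\|x\|^q$. Next, split $Z'$ into at most $r^2$ vectors according to the components of $\nu'$. Lemma 7 gives $\mathbb E\|Z'\|^q\le C\sum_s\|u_s\|^q$. Finally, by the definition of the two laws,
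$$
n\big(\mathbb E|Z_1|^q+\mathbb E|Z_1'|^q\big)\le C\Big(\|x\|_q^q+\sum_s\|u_s\|_q^q\Big).\qquad\square
$$

We can now compare $\kappa_q$ with $\Delta$. Put $\theta=\|e_1\|/w_q\ge1$.

**Theorem 4.** *For any symmetric norm on $\mathbb R^n$, and for the corresponding unitarily invariant norm,*
$$
c\,\max\Big\{\theta,\ \frac\Delta\theta,\ \frac\Delta{1+\ln n}\Big\}\le\kappa_q^{1/q}\le C\Delta .\tag{5.2}
$$

**Proof.** The upper bound is Theorem 3. The diagonal matrices form a subspace isometric to $\mathbb R^n$, so it is enough to prove the lower bounds for vectors. Write $\kappa=\kappa_q$.

For vectors $y_j$ with disjoint supports, (2.2) becomes
$$
\sum_j\|y_j\|^q\le\kappa\Big\|\sum_jy_j\Big\|^q .\tag{5.3}
$$
In particular, $\|e_1\|^q\|u\|_q^q\le\kappa\|u\|^q$ for all $u$. This means that $\theta^q\le\kappa$, which is the first bound.

Now fix $x$ with $\|x\|_w=1$. In Lemma 8, choose each $u_s$ proportional to a minimizer in the definition of $w_s$. Then $\|u_s\|=w_s\|x\|_s\le1$. Also, $\|e_1\|\,\|u_s\|_q\le\theta\|u_s\|\le\theta$ and $\|e_1\|\,\|x\|_q\le\theta$. Hence $\|x\|^q\le C\kappa\theta^q$, which is the second bound.

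For the third bound, put $\lambda=1+\ln n$ and $\phi(k)=\|e_1+\dots+e_k\|$. Define
$$
\bar w_s=\min_{1\le k\le n}\phi(k)k^{-1/s},\qquad s\in\mathcal G .
$$
The $k$th largest modulus of a coordinate of $u$ is at most $\|u\|/\phi(k)$. Summing the $s$th powers gives $\bar w_s\le\lambda^{1/s}w_s$.

Scale the norm so that $\bar w_q=1$, and let $m$ attain this minimum. Thus $\phi(k)\ge k^{1/q}$ for all $k$, with equality at $k=m$. Take $x$ with $\|x\|_w=1$ and $x_1\ge\dots\ge x_n\ge0$. Then
$$
\bar w_s\|x\|_s\le\lambda^{1/s},\qquad s\in\mathcal G.\tag{5.4}
$$
Write $x=x'+x''$, where $x'$ consists of the first $m$ coordinates.

For $k\le m$, inequality (5.3) gives $\lfloor m/k\rfloor\phi(k)^q\le\kappa m$, so $\phi(k)^q\le2\kappa k$. Split $x'$ into dyadic blocks. Since $\sum_j2^jx_{2^j}^q\le2\|x\|_q^q$, Hölder's inequality and (5.4) yield
$$
\|x'\|\le\sum_{j:\,2^j\le m}x_{2^j}\,\phi(2^j)\le C\kappa^{1/q}\lambda^{1-1/q}\|x\|_q\le C\kappa^{1/q}\lambda .
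$$

To estimate $x''$, consider the vectors that are constant on each of the first $\lfloor n/m\rfloor$ consecutive blocks of length $m$ and vanish afterwards. Let $y$ be such a vector, with the value $x_{jm}$ on the $j$th block. Then $0\le y\le x$. Also, $y$ dominates the shift of $x''$ by $m$ places to the left, so $\|x''\|\le\|y\|$.

The block vectors form a symmetric subspace whose basis vectors have norm $m^{1/q}$. In the original coordinates, Lemma 8 for this subspace reads
$$
\|y\|^q\le C\kappa\Big[\|y\|_q^q+\sum_{s\in\mathcal S}\big(\|u_s\|^q+\|u_s\|_q^q\big)\Big].\tag{5.5}
$$
It holds for any block vectors $u_s$ with $\|u_s\|_s=\|y\|_s$.

Let $s\in\mathcal S$. For $k<m$ we have $\phi(k)k^{-1/s}\ge k^{1/q-1/s}>\phi(m)m^{-1/s}$. So $\bar w_s$ is attained at some $k\ge m$. Round this $k$ down to a multiple $k'\ge k/2$ of $m$, and take $u_s$ proportional to $e_1+\dots+e_{k'}$. By (5.4),
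$$
\|u_s\|_q\le\|u_s\|\le2\bar w_s\|y\|_s\le2\lambda,\qquad\|y\|_q\le\lambda .
$$
Now (5.5) gives $\|x''\|\le C\kappa^{1/q}\lambda$. Hence $\Delta\le C\kappa^{1/q}\lambda$. $\square$

The geometric mean of the first two lower bounds in (5.2) is $c\sqrt\Delta$. This gives a classification with no dependence on the dimension.

**Corollary 2.** *In a family of symmetric or unitarily invariant norms, $\kappa_q$ is bounded if and only if the norms are uniformly equivalent to norms of the form $\max_{s\in\mathcal G}w_s\|x\|_s$. The weights may depend on the norm. For the Newton method, these are the norms*
$$
\max\{w_2\|x\|_2,\ w_3\|x\|_3\}.
$$

For the $\ell_p$-norms, the two sides of (5.2) agree up to a constant.

**Theorem 5.** *For the $\ell_p$-norm on $\mathbb R^n$ and for the Schatten $p$-norm on $n\times n'$ matrices, $n'\ge n$, we have $\kappa_q\asymp n^{\gamma_q(p)}$, where*
$$
\gamma_q(p)=\begin{cases}
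\dfrac qp-\dfrac q2, & 1\le p\le2,\\[2mm]
\dfrac{q\,(p-a)(b-p)}{p^2\,(b-a)}, & a\le p\le b,\ \text{ for consecutive elements }a<b\text{ of }\mathcal G,\\[2mm]
1-\dfrac qp, & q\le p\le\infty .
\end{cases}
$$

**Proof.** We have $w_s=1$ for $s\ge p$, and $w_s=n^{1/p-1/s}$ for $s\le p$.

If $p\ge q$, then $\|x\|_w=n^{1/p-1/q}\|x\|_q$ and $\Delta=\theta=n^{1/q-1/p}$. If $p\le q$, then $\theta=1$. In both cases, (5.2) gives $\kappa_q\asymp\Delta^q$. It remains to compute $\Delta$ for $p\le q$.

For $p\le2$, we have $\|x\|_w=\|x\|_2$ and $\Delta=n^{1/p-1/2}$.

For $a\le p\le b$, we have $\|x\|_w=\max\{n^{1/p-1/a}\|x\|_a,\ \|x\|_b\}$. Define $t\in[0,1]$ by $\frac1p=\frac ta+\frac{1-t}b$. By Hölder's inequality,
$$
\|x\|_p\le\|x\|_a^t\|x\|_b^{1-t}\le n^{t(1/a-1/p)}\|x\|_w .
$$
For $x=e_1+\dots+e_k$ with $k=\lfloor n^{1-t}\rfloor$, we have $\|x\|_w=k^{1/b}$. Hence $\Delta\ge\frac12n^{(1-t)(1/p-1/b)}$. Both exponents equal $\frac{(p-a)(b-p)}{p^2(b-a)}$. $\square$

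For $q=3$ this is (1.2). In general, the condition number is independent of the dimension exactly when $p=q$ or $p$ is an even integer less than $q$.

## 6. Consequences for the Newton method

A large condition number only makes an upper complexity bound large. We now show that the method is in fact slow. By Corollary 1 and Lemma 2 of [7], the iterates of (1.1) satisfy
$$
f(x_k)-f(x_{k+1})\ge\tfrac H6\|x_{k+1}-x_k\|^3,\qquad k\ge0,\tag{6.1}
$$
for any admissible scaling function $d$. The following bound holds for every objective with a unique minimizer. It does not assume uniform convexity.

**Theorem 6.** *Let $f$ be convex on $\mathbb X$, with a unique minimizer $x^*$. Let $H\ge L_2(f)$ be positive and finite. For $2\le p<3$, put $\Gamma=\delta^{6(3-p)/p}/K_p^3$. Then there is a starting point $x_0\neq x^*$ such that every sequence satisfying (6.1) has*
$$
\|x_k-x^*\|>\tfrac12\|x_0-x^*\|\qquad\text{for all }k\le\tfrac1{19}\sqrt\Gamma .
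$$

**Proof.** Assume that $x^*=0$ and $f(0)=0$. Put $N=\lceil\delta^6\rceil$ and $S=\xi_1+\dots+\xi_N$. Apply (3.1) with $a=(t,\dots,t)$, and bound its first term on the right by (1.4). For large $t$,
$$
\mathbb Ef(tS)\le\tfrac83(1+\sqrt2)L_2(f)\,Nt^3+O(t^2)\le7HNt^3 .
$$
By (1.6), we also have $\mathbb E\|tS\|^3\ge K_p^{-3}N^{3/p}t^3\ge\Gamma Nt^3$. Hence some nonzero value $x_0$ of $tS$ satisfies $f(x_0)\le7H\|x_0\|^3/\Gamma$. By Hölder's inequality and (6.1),
$$
\|x_k-x_0\|^3\le k^2\sum_{i<k}\|x_{i+1}-x_i\|^3\le\frac{6k^2}Hf(x_0)\le\frac{42\,k^2}\Gamma\|x_0\|^3 .
$$
For $k\le\sqrt\Gamma/19$, the last expression is less than $\frac18\|x_0\|^3$. $\square$

In $\ell_p^n$ with $1\le p<3$, halving the distance thus takes at least $c\,n^{\gamma(p)/2}$ iterations. For $p=1$, this is $c\,n^{3/4}$. The theorem concerns distant starting points and does not cover adaptive rules that use values $H<L_2$.

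**Remark 3.** Let $2<p<3$. In the $\ell_p$-norm, the function $f(x)=\|x\|_3^3$ has $L_2\le6$. The function $\psi(x)=\|x\|_p^3$ has $\sigma_3\ge\frac34$, by the last part of the proof of Lemma 6. So the composite ratio $L_2(f)/\sigma_3(\psi)$ is at most $8$, while every single function has condition number at least $n^{\gamma(p)}/20$. In these norms, the composite formulation of [7] is needed for a bounded ratio.

Theorem 1 also has a positive consequence. A well-conditioned smooth objective certifies that the norm is close to a Euclidean one. In that Euclidean norm, each step of (1.1) is one linear system.

**Corollary 3.** *Let $f$ have the condition number $Q=L_2(f)/\sigma_3(f)$ in the norm $\|\cdot\|$, and let $2\le p<3$. Run method (1.1) in the Euclidean norm (1.5), with $d=\frac12|\cdot|^2$ and $H=3L_2(f)$. Then $f(x_k)-f(x^*)\le\epsilon$ as soon as*
$$
k\ge C\,Q^{1/2}\big(20K_p^3Q\big)^{\frac p{4(3-p)}}\,\ln\frac{D\,|\nabla f(x_0)|_*}{\epsilon},
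$$
*where $D=\max\{|x-x^*|:f(x)\le f(x_0)\}$.*

**Proof.** In the norm $|\cdot|$, the constants $L_2(f)$ and $\sigma_3(f)/\delta^3$ are valid for $f$. Theorem 3 of [7], with $\sigma=1$ and $H=3L_2(f)$, then gives
$$
f(x_k)-f(x^*)\le D\,|\nabla f(x_0)|_*\exp\big(-c\,k/\sqrt{Q\delta^3}\big).
$$
Since $Q\ge\kappa_3$, Theorem 1 gives $\delta^3\le(20K_p^3Q)^{p/(2(3-p))}$. $\square$

## References

1. R. Bonic, J. Frampton. Smooth functions on Banach manifolds. *J. Math. Mech.* 15, 1966.
2. J. P. Contreras, C. Guzmán, D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. *COLT*, 2025.
3. R. Deville. Geometrical implications of the existence of very smooth bump functions in Banach spaces. *Israel J. Math.* 67, 1989.
4. R. Deville, G. Godefroy, V. Zizler. *Smoothness and Renormings in Banach Spaces.* Longman, 1993. See also [11].
5. N. Doikov. Primal acceleration of Newton's method. arXiv:2608.21359, 2026.
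6. N. Doikov, Yu. Nesterov. Minimizing uniformly convex functions by cubic regularization of Newton method. *J. Optim. Theory Appl.* 189, 2021.
7. N. Doikov, Yu. Nesterov. Gradient regularization of Newton method with Bregman distances. *Math. Program.* 204, 2024. Statement numbers refer to the arXiv version of December 2021.
8. T. Figiel, W. B. Johnson, G. Schechtman. Random sign embeddings from $\ell_r^n$, $2<r<\infty$. *Proc. Amer. Math. Soc.* 102, 1988.
9. W. B. Johnson, B. Maurey, G. Schechtman, L. Tzafriri. Symmetric structures in Banach spaces. *Mem. Amer. Math. Soc.* 217, 1979.
10. M. I. Kadec, A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.* 21, 1962.
11. P. Hájek, M. Johanis. *Smooth Analysis in Banach Spaces.* De Gruyter, 2014.
12. T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 2005.
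13. J. Kurzweil. On approximation in real Banach spaces. *Studia Math.* 14, 1954.
14. S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* 44, 1972.
15. C. A. McCarthy. $c_p$. *Israel J. Math.* 5, 1967.
16. K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM J. Optim.* 33, 2023.
17. A. Naor, G. Schechtman. Metric $X_p$ inequalities. *Forum Math. Pi* 4, 2016.
18. D. Nedelcheva, B. Zlatanov. No LUR renorming of $\ell_p$ is three times Gâteaux differentiable for $2<p<3$. arXiv:2611.39823, 2026.
19. Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.* 112, 2008.
20. Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.
21. D. Potapov, A. Skripka, F. Sukochev. Spectral shift function of higher order. *Invent. Math.* 193, 2013.
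22. A. Rodomanov, Yu. Nesterov. Smoothness parameter of power of Euclidean norm. *J. Optim. Theory Appl.* 185, 2020.
23. H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 1970.
24. M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.* 126, 1996.
25. N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals.* Longman, 1989.
26. V. M. Zolotarev. Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces. *Theory Probab. Appl.* 21, 1976.
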